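\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bbI}{\mathbb I}
\newcommand{\bbG}{\mathbb G}
\newcommand{\bbV}{\mathbb V}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbK}{\mathbb K}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbR}{\mathbb R}

\begin{document}

\title{Minimax Rates for Dynamic Tensor Recommender Systems with Arbitrarily Unbalanced Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic tensor recommender systems describe user-item-context records by a low-rank tensor with smooth time-varying coefficients. The convergence rate of Zhang, Bi, Tang and Qu takes the time trends as known, concerns a minimizer near the truth, and deteriorates with the squared ratio of the longest record to the shortest. In this article, we characterize the minimax prediction risk for every sequence of record lengths. The trends and sampling probabilities are unknown, and the errors may be correlated within records and have only two moments. One explicit formula gives both the upper and the lower bound, up to constants in front and in the exponents. For power-law record lengths it yields the exact order of the risk, with a phase transition. Under sub-Gaussian errors the upper bound is attained in polynomial time once the number of records of logarithmic length is a large multiple of the largest dimension, for every fixed order and rank. We also remove the imbalance factor from the original bound in its own loss.

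\medskip
\noindent{\bf Keywords}: Dynamic recommender systems, Minimax rate, Stochastic gradient, Tensor completion, Unbalanced longitudinal data
\end{abstract}

\section{Introduction}

Recommender systems accumulate data very unevenly. A few combinations of user, item and context are observed again and again, while most are observed rarely or never. Zhang et al.\ (2020) introduced the dynamic tensor recommender system (DTRS) for such data. It is a $d$th-order tensor whose canonical polyadic decomposition has smooth time-varying coefficients. Suppose that $N$ cells are observed, and that the longest and shortest records have lengths of orders $N^\tau$ and $N^\upsilon$, with $\tau/2<\upsilon\le\tau<1$. Their Theorem 1 states that, given the true trends, some minimizer near the truth has squared fitting error per cell
\begin{equation}\label{old}
O_p\bigl(N^{-1+2(\tau-\upsilon)}\bigr).
\end{equation}
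They conclude that even unpopular combinations need long records.

This result leaves three questions open. First, it is not known how much of the factor $N^{2(\tau-\upsilon)}$ is real, or how the dimensions enter. Second, a recommender has to estimate the trends and predict unobserved cells, and (\ref{old}) covers neither task. Third, the criterion is nonconvex, so the existence of a good minimizer does not show that one can be found.

Related work answers parts of these questions in other models. For static tensors with side length $n$, nearly linear sample sizes suffice for estimators with no known efficient implementation (Bi et al., 2018; Ghadermarzy et al., 2019). Efficient rate-optimal methods use about $n^{d/2}$ random entries (Xia et al., 2021; Cai et al., 2022), which is conjectured to be necessary (Barak and Moitra, 2016). Luo et al.\ (2026) avoid this barrier by sampling designed pairs of entries. Linear algebra avoids it for noiseless rank-one tensors (Stephan and Zhu, 2024; Gomez-Leos and L\'opez, 2024). For smoothly varying arrays, Han et al.\ (2024) assume that every cell is observed, while Chen et al.\ (2024) and Huang et al.\ (2026) combine kernel smoothing with nuclear norms of matrices or unfoldings. Zhang and Wang (2016) study unequal record lengths for the mean and covariance of functional data. To our knowledge, the minimax risk of a low-rank model has not been characterized as a function of the record lengths.

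In this article, we give such a characterization. Let $n$ be the largest dimension and $\xi$ the smoothness of the trends. Let $S_K$ be the number of observations left after deleting the $K$ longest records, and put
\begin{equation}\label{rate}
\Psi(c)=\underbrace{\max_{0\le K\le N}\ e^{-cK/n}\,\frac{n}{n+S_K}}_{\Psi_1(c)}
\;+\;\underbrace{\max_{0\le K\le N}\ e^{-cK}\,(1+S_K)^{-2\xi/(2\xi+1)}}_{\Psi_2(c)} .
\end{equation}

The article makes two main contributions. First, the minimax risk over all cells and times lies between $c\Psi(C)$ and $C\Psi(c)$, for constants $c,C>0$, with no restriction on the record lengths. Short records therefore do no harm. What matters is whether most observations sit in records too few to reach all subjects. The upper bound rests on an estimator of the span of the trends whose risk does not involve $n$, and on a gradient pass that visits the records from the shortest to the longest.

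Second, the estimator can be computed in polynomial time when the errors are sub-Gaussian and order $n$ records have logarithmic length. This requirement is far below $n^{d/2}$ for $d\ge3$, and it holds for every fixed rank without any control over which cells are observed. In the loss of (\ref{old}), we also replace $N^{-1+2(\tau-\upsilon)}$ by the optimal order $n/N$.

Section 2 sets up the model, and Section 3 describes the estimator. Section 4 states the theory, Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the Supplementary Material at the end.

\section{Notation and Background}

Fix $d\ge2$ and $r\ge1$, and let $R=r+1$. The set of cells is $\bbI=\prod_{k=1}^d\{1,\dots,n_k\}$, and $n=\max_kn_k$. For a vector, a tensor or a function of time, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure on its domain. Thus $\|p\|^2=n_k^{-1}\sum_ap(a)^2$ for $p\in\bbR^{n_k}$, and the norm is multiplicative over outer products. Squared norms of tuples are added. We write $|\cdot|$ for the Euclidean norm.

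For $\theta=(p_j^k,h_j)_{j\le R,\,k\le d}$, the mean tensor at time $t\in[0,1]$ is
\[
\mu_\theta(i,t)=\sum_{j=1}^Rh_j(t)u_j(i),\qquad u_j=p_j^1\circ\cdots\circ p_j^d .
\]
In the DTRS the last component is the subgroup term: $p_R^k$ is constant on subgroups of subjects, and $h_R$ is smooth on each subgroup of time. We fix a partition of $[0,1]$ into finitely many intervals, called \emph{pieces}, and take each time subgroup to be a union of pieces. Our upper bounds do not need the constraint on $p_R^k$, and our lower bound respects it.

We write $\theta$ for the truth, $\mu=\mu_\theta$, and $\theta'$ for a generic parameter. A \emph{relabeling} permutes the components and changes signs of factor vectors, with compensating signs in the trends. The \emph{trend space} is $\bbH=\mathrm{span}(h_1,\dots,h_R)$.

The data are $N$ records. Record $\nu$ consists of a cell $I_\nu=(I_{\nu1},\dots,I_{\nu d})$, times $t_{\nu l}$, and responses
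\[
y_{\nu l}=\mu(I_\nu,t_{\nu l})+\varepsilon_{\nu l},\qquad l=1,\dots,T_\nu .
\]
The lengths are arbitrary fixed integers $T_1\ge\cdots\ge T_N\ge1$. Thus $S_K=\sum_{\nu>K}T_\nu$, and $S=S_0$ is the total sample size. We consider the prediction loss $\|\hat\mu-\mu\|^2$ and the fitting loss
\[
\mathcal E_N(\hat\mu)=\frac1N\sum_{\nu=1}^N\sum_{l=1}^{T_\nu}(\hat\mu-\mu)^2(I_\nu,t_{\nu l}).
\]
When the trends are given, $\mathcal E_N$ is the loss in (\ref{old}).

The conditions in Section 4 involve a known bound $B\ge1$. Positive constants $c,C,c_1,\dots$ depend only on $d,r,\xi,B$ and the pieces. Those without a subscript may change from line to line.

\section{The Proposed Method}

\subsection{General Methodology}

We deal the records into three groups,
\[
\bbG_{\rm t}=\{1,4,7,\dots\},\qquad \bbG_{\rm p}=\{2,5,8,\dots\},\qquad \bbG_{\rm f}=\{3,6,9,\dots\},
\]
used for the trend space, a pilot estimate and the final pass, respectively. The pilot $\tilde\theta$ only has to be within a small constant distance $\rho$ of the truth.

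Two observations guide the construction. If we multiply the responses by a pilot component $\tilde u_j(I_\nu)$ and smooth over time, the target of the smoother lies exactly in $\bbH$, however inaccurate the pilot is. Hence $\bbH$ can be estimated at a univariate nonparametric rate. Next, a record of length $T$ measures its cell with variance of order $1/T$. This precision is wasted while the current squared error is much larger than $1/T$, so long records should be used last.

\subsection{Parameter Estimation}

\paragraph{Trend space.}
For $K=0,\dots,N-1$, keep the first $\min(T_\nu,T_{K+1})$ observations of each record in $\bbG_{\rm t}$, and let $Q_K$ be the number kept. Cut every piece into $M_K=\lceil Q_K^{1/(2\xi+1)}\rceil$ equal bins. On a bin, let $\mathbf b(t)$ be an orthonormal basis of the polynomials of degree less than $\xi$, extended by zero. Summing over the kept observations, put
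\[
\hat{\mathbf A}=Q_K^{-1}\sum\mathbf b(t_{\nu l})\mathbf b(t_{\nu l})^\top,\qquad
\hat\alpha_j=\hat{\mathbf A}^{-1}Q_K^{-1}\sum\mathbf b(t_{\nu l})\,\tilde u_j(I_\nu)\,y_{\nu l}.
\]
Set $\hat\alpha_j=0$ if $\lambda_{\min}(\hat{\mathbf A})<1/(2B)$. Otherwise project $\hat\alpha_j$ onto the centered Euclidean ball of radius $RB^{2d+1}M_K^{-1/2}$. Let $\hat f_{Kj}=\hat\alpha_j^\top\mathbf b$ on each bin, and let $\hat{\mathbf f}_K=(\hat f_{K1},\dots,\hat f_{KR})^\top$.

Let $\hat K$ be the first $K$ such that
\begin{equation}\label{accept}
\min_{|a|=1}\|a^\top\hat{\mathbf f}_K\|\ge B^{-3}/4 ,
\end{equation}
and let $\bbV$ be the span of the entries of $\hat{\mathbf f}_{\hat K}$. If there is no such $K$, let $\bbV=\{0\}$. Since $|\mathbf b(t)|\le CM_K^{1/2}$, every $\hat f_{Kj}$ is bounded by $C$, and so
\begin{equation}\label{sup}
\|v\|_\infty\le C\|v\|\qquad(v\in\bbV).
\end{equation}
If the trends are known up to scale, we take $\bbV=\bbH$, which also satisfies (\ref{sup}) under the conditions below.

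\paragraph{Final pass.}
Let $P_{\bbK}$ be the projection onto the closed convex set
\[
\bbK=\{\theta':\ \|p_j'^k\|_\infty\le B,\ h_j'\in\bbV,\ \|h'_j\|\le B\}.
\]
Let $\theta^{(0)}=P_{\bbK}\tilde\theta$, and let $P_\rho$ project onto the ball of radius $\rho$ about $\theta^{(0)}$. The criterion for record $\nu$ is
\[
\ell_\nu(\theta')=\frac1{2T_\nu}\sum_l\{\mu_{\theta'}(I_\nu,t_{\nu l})-y_{\nu l}\}^2+\frac12\sum_{j,k}(\|p_j'^k\|^2-1)^2 .
\]
Its gradient is taken for the norm $\|\cdot\|$, with the trends restricted to $\bbV$. List $\bbG_{\rm f}$ as $\nu_1,\dots,\nu_m$ so that the lengths $L_s=T_{\nu_s}$ are nondecreasing. With $x_0=1$ and a small constant $\gamma$, iterate
\begin{equation}\label{sgd}
\begin{gathered}
\eta_s=\frac\gamma n\min(1,L_sx_{s-1}),\qquad x_s=(1-\gamma\eta_s)x_{s-1},\\
\theta^{(s)}=P_\rho P_{\bbK}\{\theta^{(s-1)}-\eta_s\nabla\ell_{\nu_s}(\theta^{(s-1)})\}.
\end{gathered}
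\end{equation}
Because $\bbK$ is convex and contains the center of the ball, all iterates lie in $\bbK$.

\subsection{Implementation}

It remains to construct the pilot. Let $\epsilon$ be a small constant. Refine the pieces into a fixed grid on whose intervals every admissible $h_j$ and $\mu(i,\cdot)$ oscillates by at most $\epsilon$. Let $\bbF$ be the set of all $\mu_{\theta'}$ whose trends are step functions on this grid and whose factors and trends are bounded by $B$.

The \emph{basic pilot} clips $y_{\nu1}$ to $[-1/\epsilon,1/\epsilon]$, giving $y^\epsilon_\nu$. It then minimizes $\sum_{\nu\in\bbG_{\rm p}}\{y^\epsilon_\nu-\mu'(I_\nu,t_{\nu1})\}^2$ over $\mu'\in\bbF$. This may take exponential time.

The \emph{fast pilot} uses the records in $\bbG_{\rm p}$ with $T_\nu\ge C_0\log S$. Let $\bar y_\nu$ be the step function of averages of record $\nu$, set to zero on empty intervals. Enumerate the linearly independent $R$-tuples $(h'_j)$ of step functions with values in $\epsilon\mathbb Z\cap[-B,B]$. Their number is a constant. For each tuple, write the projection of $\bar y_\nu$ onto its span as $\sum_jz_{\nu j}h'_j$. With $\zeta=C_1\epsilon$, find for each $j$ signs $\sigma^k(a)$ and real numbers $w^k(a)\le\log B$ such that
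\begin{equation}\label{lp}
\begin{aligned}
&\textstyle\sum_kw^k(I_{\nu k})\le\log(|z_{\nu j}|+\zeta)&&\text{for all }\nu,\\
&\textstyle\sum_kw^k(I_{\nu k})\ge\log(|z_{\nu j}|-\zeta),\quad\prod_k\sigma^k(I_{\nu k})=\operatorname{sign}z_{\nu j}&&\text{if }|z_{\nu j}|>\zeta .
\end{aligned}
\end{equation}
This is a linear program together with a linear system modulo two. If all $R$ problems are feasible, then $p_j'^k=\sigma^ke^{w^k}$ and $(h_j')$ define a candidate $\mu'\in\bbF$. Select the candidate minimizing $\max_\nu\|\mu'(I_\nu,\cdot)-\bar y_\nu\|$, or zero if there is none.

The separation of signs from logarithms comes from noiseless rank-one completion (Singh et al., 2020; Stephan and Zhu, 2024; Gomez-Leos and L\'opez, 2024). Gillis and Shitov (2019) use linear inequalities for rank-one matrix approximation in the maximum norm. Here the time variation splits a rank-$R$ problem into $R$ problems of rank one.

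\medskip\noindent\textbf{Implementation Algorithm}
\begin{enumerate}
\item (Pilot) If $N<C_0n$, return $\hat\theta=0$. Otherwise compute either pilot. Normalize its factors, moving the scales into the trends; a vanishing component gets constant factors and trend zero. Clip the factor entries to $[-B,B]$, and call the result $\tilde\theta$.
\item (Trend space) Compute $\bbV$ by (\ref{accept}).
\item (Final pass) Run (\ref{sgd}), and return $\hat\theta=\theta^{(m)}$ and $\hat\mu=\mu_{\hat\theta}$.
\end{enumerate}
The proofs first fix $\gamma$ and $\rho$ small and $C_1$ large, then $\epsilon$ small, and finally $C_0$ large.

\section{Theoretical Properties}

We use the following regularity conditions.
\begin{itemize}
\item[(C1)] On every piece, each $h_j$ has H\"older norm of order $\xi>0$ at most $B$. In particular, $\|h_j\|_\infty\le B$.
\item[(C2)] The records are independent, and $B^{-1}\le|\bbI|\,P(I_\nu=i)\le B$ for all $\nu$ and $i$. The times are independent of the cells and are i.i.d.\ with a density between $B^{-1}$ and $B$.
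\item[(C3)] Given its cell and times, the error vector $\varepsilon_\nu$ has mean zero and a covariance matrix with eigenvalues at most $B$.
\item[(C4)] $\|p_j^k\|=1$ and $\|p_j^k\|_\infty\le B$. The Gram matrices of $(h_j)$ and of $(p_j^1\circ\cdots\circ p_j^{d-1})$ have eigenvalues at least $B^{-1}$. For $j\ne l$, $|\langle p_j^d,p_l^d\rangle|\le1-B^{-1}$.
\end{itemize}

Conditions (C1), (C3) and the bound on the time density correspond to assumptions of Zhang et al.\ (2020). Their restriction on the record lengths is dropped. We add random cells and bounded factors, as is usual for predicting unobserved cells. The sampling laws are unknown, and a cell may be drawn more than once. In (C4), any mode may play the role of mode $d$. The two separation requirements on the factors are a quantitative form of a consequence of their Kruskal condition (see Sidiropoulos and Bro, 2000). The requirement on the trends is an additional assumption.

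We begin with a dimension-free form of identifiability, in the spirit of Leurgans et al.\ (1993) and Bhaskara et al.\ (2014).

\begin{proposition}\label{ident}
Assume (C4). Let $\theta'$ have $\|p_j'^k\|=1$ and $\|h_j'\|\le2B^{d+1}$. If $\|\mu_{\theta'}-\mu\|\le c$, then $\|\theta'-\theta\|\le C\|\mu_{\theta'}-\mu\|$ after a relabeling of $\theta$.
\end{proposition}

The next two theorems are the main result.

\begin{theorem}\label{upper}
Under (C1)--(C4), for all $n_1,\dots,n_d$, all $N$ and all $T_1\ge\cdots\ge T_N\ge1$, the algorithm with the basic pilot satisfies
\[
E\|\hat\mu-\mu\|^2+E\min_{\rm relabelings}\|\hat\theta-\theta\|^2\le C\Psi(c).
\]
If the trends are known up to scale, the bound is $C\Psi_1(c)$.
\end{theorem}

\begin{theorem}\label{lower}
Let $\min_kn_k\ge R$, and let $B$ exceed a constant depending on $d,r,\xi$. Let the cells and times be uniform and the errors i.i.d.\ $N(0,1)$. For all record lengths and all subgroup labels,
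\[
\inf_{\hat\mu}\sup_\theta E\|\hat\mu-\mu_\theta\|^2\ge c\Psi(C),
\]
where the supremum is over DTRS parameters satisfying (C1) and (C4). If the trends are known up to scale, the bound is $c\Psi_1(C)$.
\end{theorem}

The terms of (\ref{rate}) have a direct meaning. A fraction of about $e^{-K/n}$ of the subjects is missed by the $K$ longest records, and those subjects must be learned from the other $S_K$ observations. Similarly, with probability exponentially small in $K$, a component vanishes on all $K$ longest records, and its trend must be learned from the rest.

The gap between the exponents amounts to a constant factor in the number of records. Indeed, if every length is repeated $L$ times, the new value of $\Psi(c)$ is at most the old value of $\Psi(cL)$. In the power-law example of Section 5 the two bounds have the same order.

For computation we count arithmetic operations and elementary functions at unit cost. We call the errors sub-Gaussian if $E\exp(a^\top\varepsilon_\nu)\le\exp(B|a|^2/2)$ for all $a$, given the cell and times.

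\begin{theorem}\label{fast}
Assume (C1)--(C4) and sub-Gaussian errors. Suppose that at least $C_0(n+\log S)$ records have length at least $C_0\log S$. Then the algorithm with the fast pilot runs in time polynomial in $S$ and satisfies the bounds of Theorem \ref{upper}.
\end{theorem}

The remaining records are unrestricted, and each may consist of one observation. In particular, consistent polynomial-time prediction is possible from $O(n\log n)$ observations in total, for every order $d$. It suffices to have order $n$ records of length order $\log n$, together with $n\log n$ single observations.

We now return to the loss in (\ref{old}).

\begin{corollary}\label{fit}
In the setting of Theorem \ref{upper} or \ref{fast}, let $S\to\infty$ with $S\ge C_0nT_1\log S$. Then
\[
\mathcal E_N(\hat\mu)=O_p\{(n+S^{1/(2\xi+1)})/N\}.
\]
With known trends, $\mathcal E_N(\hat\mu)=O_p(n/N)$.
\end{corollary}

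If $T_1\asymp N^\tau$ and $T_N\asymp N^\upsilon$, the condition holds whenever $n\log N=o(N^{1-(\tau-\upsilon)})$. This allows $\tau-\upsilon\ge1/2$, where (\ref{old}) does not tend to zero. Under sub-Gaussian errors, a combination of standard tools gives the same conclusion for the penalized least squares estimator of Zhang et al.\ (2020), with no condition on the design.

\begin{proposition}\label{global}
Fix arbitrary cells and times, and let the error vectors be independent and sub-Gaussian. Let $\mathbf y$ and $\boldsymbol\mu$ stack the responses and their means. Let $\boldsymbol\Sigma$ be a fixed working covariance with eigenvalues in $[B^{-1},B]$. Let $\mathbf m:\bbR^D\to\bbR^S$ be polynomial of degree at most $d+1$, and put
\[
L(\vartheta)=|\boldsymbol\Sigma^{-1/2}\{\mathbf y-\mathbf m(\vartheta)\}|^2+\lambda J(\vartheta),\qquad\lambda\ge0,\quad J\ge0 .
\]
For fixed $\vartheta_0$, every $\hat\vartheta$ with $L(\hat\vartheta)\le L(\vartheta_0)$ satisfies
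\[
E|\mathbf m(\hat\vartheta)-\boldsymbol\mu|^2\le C\{D+|\mathbf m(\vartheta_0)-\boldsymbol\mu|^2+\lambda J(\vartheta_0)\}.
\]
\end{proposition}

With known trends, take $\vartheta_0$ to be the true factors, so that $D\le Rdn$. If $\lambda J(\vartheta_0)=O(n)$, every global minimizer has $E\mathcal E_N=O(n/N)$, whatever the imbalance. Estimating the trends with order $S^{1/(2\xi+1)}$ spline functions of sufficient degree adds $O(S^{1/(2\xi+1)}/N)$.

The factor $n$ is unavoidable. Suppose that only one factor vector of the largest mode is unknown, and that each of its entries affects some observation. With standard Gaussian errors this is a linear regression with $n$ orthogonal columns, whose minimax value of $E\mathcal E_N$ is $n/N$. The bound (\ref{old}) must therefore be read with the dimension absorbed in its constant.

\section{Examples of Record Lengths}

\paragraph{Equal lengths.}
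Let $T_\nu=T$ and $N\ge n$. Splitting the maxima in (\ref{rate}) at $K=N/2$ shows that the minimax risk has the form
\[
\frac n{NT}+(NT)^{-2\xi/(2\xi+1)}+e^{-\Theta(N/n)} .
\]
The last term reflects subjects that are never observed.

\paragraph{Power-law popularity.}
Let $T_\nu=\lceil T(N/\nu)^\alpha\rceil$ with $T\ge1$ and fixed $\alpha>0$, and let $N\ge Cn\log S$. Terms with $K>N/2$ in (\ref{rate}) are then $O(1/S)$. For $K\le N/2$, the order of $S_K$ is $NT$, $NT\log\{N/(K+1)\}$ or $TN^\alpha(K+1)^{1-\alpha}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. These sequences decay at most polynomially. Hence $\Psi_1\asymp n/S_n$ and $\Psi_2\asymp S^{-2\xi/(2\xi+1)}$ in both theorems, and the minimax risk has exact order
\[
S^{-2\xi/(2\xi+1)}+\begin{cases}
n/S,&\alpha<1,\\[2pt]
(n/S)\,\log N/\log(N/n),&\alpha=1,\\[2pt]
n^\alpha/S,&\alpha>1.
\end{cases}
\]
For $\alpha<1$ imbalance costs nothing, although $T_1/T_N\asymp N^\alpha$. For $\alpha>1$ the usual ratio of parameters to observations understates the factor term by $n^{\alpha-1}$. If $T(N/n)^\alpha\ge C\log S$ and $n\ge\log S$, Theorem \ref{fast} attains these rates in polynomial time under sub-Gaussian errors.

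\section{Discussion}

We have shown that record lengths affect the risk of a dynamic tensor recommender through their tail sums $S_K$, and not through the ratio of their extremes. The result covers unknown trends and unobserved cells, and it is attained efficiently once a linear number of records are moderately long.

Several limitations remain. The constants in the exponents of (\ref{rate}) are not determined. The order, rank and conditioning are fixed, and the tuning uses $r$, $\xi$ and $B$. The enumeration in the fast pilot has constant but very large size, so Theorem \ref{fast} is a complexity statement, and we report no numerical study. Some condition on long records is probably needed for efficient computation, since records of length one contain the problem conjectured to be hard by Barak and Moitra (2016).

\section*{Supplementary Material}

\subsection*{S1. Proof of Proposition \ref{ident}}

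Write $\delta=\|\mu_{\theta'}-\mu\|$ and $v_j=p_j^1\circ\cdots\circ p_j^{d-1}$. The Gram matrix of $(u_j)$ is the entrywise product of that of $(v_j)$ and a correlation matrix. Its eigenvalues are therefore at least $B^{-1}$. The dual bases $(h_j^*)$ of $(h_j)$ and $(v_j^*)$ of $(v_j)$ have norms at most $B^{1/2}$.

Contracting $\mu_{\theta'}-\mu$ with $h_j^*$ gives $u_j=\sum_lA_{jl}u_l'+O(\delta)$, where $A_{jl}=\langle h_j^*,h_l'\rangle$ is bounded. For $|a|=1$,
\[
B^{-1/2}\le\Bigl\|\sum_ja_ju_j\Bigr\|\le R^{1/2}|A^\top a|+C\delta .
\]
So for small $\delta$ the matrix $A$ has a bounded inverse $(a_{lj})$, and $u_l'=\sum_ja_{lj}u_j+O(\delta)$. Contracting with $v_j^*$ shows that $a_{lj}p_j^d$ is within $C\delta$ of a multiple of $p_l'^d$. Thus
\[
|a_{lj}|\sin\angle(p_j^d,p_l'^d)\le C\delta .
\]
Since $\|u_l'\|=1$, some $j=\pi(l)$ has $|a_{lj}|\ge c$, and $p_l'^d$ is within $C\delta$ of $\pm p_{\pi(l)}^d$. By (C4) the other sines are at least $c$, so $|a_{lj}|\le C\delta$ for $j\ne\pi(l)$. As $A$ is bounded, no column of its inverse is $O(\delta)$. Hence $\pi$ is a permutation, which we relabel as the identity.

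Now $u_j'$ is within $C\delta$ of a multiple of $u_j$, so $\prod_k|\langle p_j'^k,p_j^k\rangle|\ge1-C\delta^2$. After sign changes, $\|p_j'^k-p_j^k\|\le C\delta$ for all $j,k$. Finally,
\[
\sum_j(h_j'-h_j)u_j=\mu_{\theta'}-\mu-\sum_jh_j'(u_j'-u_j)
\]
has norm at most $C\delta$. The Gram bound for $(u_j)$ gives $\|h_j'-h_j\|\le C\delta$. \qed

\subsection*{S2. The pilot}

\begin{lemma}\label{pilot}
Let $N\ge C_0n$. After a relabeling, the basic pilot has $\|\tilde\theta-\theta\|\le\rho$ with probability at least $1-Ce^{-cN}$. Under the assumptions of Theorem \ref{fast}, the fast pilot has this property with probability at least $1-C/S$.
\end{lemma}

\begin{proof}
In this proof, constants depending on $\epsilon$ carry a subscript. It suffices to show that the selected $\mu'\in\bbF$ has $\|\mu'-\mu\|\le C\epsilon$. Proposition \ref{ident} then applies after normalization, and clipping only reduces the distance to $\theta$.

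The set $\bbF$ is a Lipschitz image, in supremum norms, of a cube of dimension at most $C_\epsilon n$. Consider a loss of one record that is bounded by $C_\epsilon$ and $C_\epsilon$-Lipschitz in $\mu'$ for the supremum norm. Apply Hoeffding's inequality on a net of $\bbF$. The average loss over $N'$ records is then within $\epsilon^2$ of its expectation, uniformly on $\bbF$, except with probability
\begin{equation}\label{ulln}
2\exp(C_\epsilon n-c_\epsilon N').
\end{equation}

\emph{Basic pilot.} The conditional mean $\mu_\nu^\epsilon$ of $y_\nu^\epsilon$ given $(I_\nu,t_{\nu1})$ differs from $\mu$ by at most $\epsilon E(y_{\nu1}^2\mid I_\nu,t_{\nu1})\le C\epsilon$. Up to a term free of $\mu'$, the expected loss is $E(\mu'-\mu_\nu^\epsilon)^2(I_\nu,t_{\nu1})$. Some element of $\bbF$ is uniformly within $C\epsilon$ of $\mu$. By (C2), the minimizer therefore has $\|\mu'-\mu\|\le C\epsilon$ outside the event in (\ref{ulln}), where $N'\ge(N-1)/3$.

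\emph{Fast pilot.} Except with probability $C_\epsilon e^{-c_\epsilon T_\nu}$, every grid interval contains at least $c_\epsilon T_\nu$ times of record $\nu$, and the errors in each interval have average at most $\epsilon$ in absolute value. There are at most $S$ records. So for large $C_0$, with probability at least $1-C_\epsilon/S$, all records used satisfy
\[
\|\bar y_\nu-\mu(I_\nu,\cdot)\|_\infty\le2\epsilon .
\]

Some tuple of grid-valued step functions has $\|h_j'-h_j\|_\infty\le2\epsilon$ for all $j$. Its Gram matrix has eigenvalues at least $1/(2B)$, so it is enumerated. For this tuple $\|\bar y_\nu-\sum_ju_j(I_\nu)h_j'\|\le C\epsilon$, and hence $|z_{\nu j}-u_j(I_\nu)|\le C_1\epsilon=\zeta$. This defines $C_1$.

The signs and log-magnitudes of the true factors now satisfy (\ref{lp}). A zero entry is given any sign and a sufficiently negative logarithm, which is permitted because it occurs in no cell with $|z_{\nu j}|>\zeta$. Conversely, every solution of (\ref{lp}) has $|u_j'(I_\nu)-z_{\nu j}|\le3\zeta$. Thus this tuple gives a candidate with $\max_\nu\|\mu'(I_\nu,\cdot)-\bar y_\nu\|\le C\epsilon$.

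The selected candidate does at least as well, so it has $\|(\mu'-\mu)(I_\nu,\cdot)\|^2\le C\epsilon^2$ on every record used. Apply (\ref{ulln}) to this loss, with $N'\ge C_0(n+\log S)/4$, and use (C2).
\end{proof}

In S3 and S4 we condition on the records in $\bbG_{\rm p}$ and assume $\|\tilde\theta-\theta\|\le\rho$. Define
\[
\beta^2=\sum_j\mathrm{dist}(h_j,\bbV)^2\le RB^2 .
\]

\subsection*{S3. The trend space}

\begin{lemma}\label{trend}
$E\beta^2\le C\Psi_2(c)$.
\end{lemma}

\begin{proof}
The group $\bbG_{\rm t}$ carries at least a third of the sum of any nonincreasing nonnegative sequence. Therefore
\[
3Q_K\ge KT_{K+1}+S_K\ge\max\{S_K,(K+1)T_{K+1}\}.
\]
Put $\omega_\nu=\min(T_\nu,T_{K+1})/Q_K$ for $\nu\in\bbG_{\rm t}$. These weights sum to one and are at most $3/(K+1)$. With bold letters denoting columns of $R$ components, define
\[
\mathbf G_K=\sum_{\nu\in\bbG_{\rm t}}\omega_\nu\tilde{\mathbf u}(I_\nu)\mathbf u(I_\nu)^\top,\qquad
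\mathbf f_K=\mathbf G_K\mathbf h,\qquad D_K=\|\hat{\mathbf f}_K-\mathbf f_K\| .
\]
The entries of $\mathbf f_K$ lie in $\bbH$ and have H\"older norms at most $RB^{2d+1}$ on each piece.

\emph{Step 1: smoothing error.} Condition on all cells, and write $Q=Q_K$ and $M=M_K$. On a bin, let $\alpha_j^\top\mathbf b$ be the $L^2$ projection of $f_{Kj}$. It is uniformly within $CM^{-\xi}$ of $f_{Kj}$, and $\alpha_j$ lies in the ball used to define $\hat\alpha_j$. Let
\[
\mathbf e=Q^{-1}\sum\mathbf b(t_{\nu l})\{\tilde u_j(I_\nu)y_{\nu l}-\alpha_j^\top\mathbf b(t_{\nu l})\}.
\]
If $\varpi$ is the time density, then $E\mathbf e=\int\mathbf b\,(f_{Kj}-\alpha_j^\top\mathbf b)\varpi$, so $|E\mathbf e|^2\le CM^{-1-2\xi}$. The noiseless part of $\mathbf e$ is an average of $Q$ independent terms with bounded second moments. By (C3), the noise part has second moment at most $CQ^{-2}\sum E|\mathbf b(t_{\nu l})|^2\le C/Q$. Hence $E|\mathbf e|^2\le C(M^{-1-2\xi}+Q^{-1})$.

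If $\lambda_{\min}(\hat{\mathbf A})\ge1/(2B)$, then $|\hat\alpha_j-\alpha_j|\le2B|\mathbf e|$. We have $\lambda_{\min}(E\hat{\mathbf A})\ge1/B$, and the entries of $\hat{\mathbf A}$ have variance at most $CM/Q$. So the opposite event has probability at most $CM/Q$, and on it $|\hat\alpha_j-\alpha_j|^2\le C/M$. Summing over the bins gives
\begin{equation}\label{smooth}
E(D_K^2\mid\text{cells})\le C(M^{-2\xi}+M/Q)\le C(1+S_K)^{-2\xi/(2\xi+1)} .
\end{equation}

\emph{Step 2: selection.} Since $\|\tilde u_j-u_j\|\le C\rho$, we have $a^\top(E\mathbf G_K)a\ge B^{-2}-C\rho\ge\frac34B^{-2}$ for $|a|=1$. Call $K$ good if the least singular value of $\mathbf G_K$ is at least $B^{-2}/2$. As $\sum\omega_\nu^2\le3/(K+1)$, Hoeffding's inequality shows that $K$ fails to be good with probability at most $Ce^{-c(K+1)}$. Let $K^*$ be the first good index, with $K^*=N$ if there is none. Then $K^*$ is a function of the cells, and $P(K^*\ge K)\le Ce^{-cK}$.

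If $\hat K$ exists, (\ref{accept}) shows that each unit element of $\bbV$ is within $4B^3D_{\hat K}$ of $\bbH$. Both spaces have dimension $R$, so their largest principal angle is symmetric in the two. Thus $\beta\le CD_{\hat K}$.

Suppose $K^*<N$. Then $\|a^\top\mathbf f_{K^*}\|\ge B^{-3}/2$ for $|a|=1$. If $D_{K^*}\le B^{-3}/4$, then $K^*$ passes (\ref{accept}), and so $\hat K\le K^*$. Otherwise $\beta\le CD_{K^*}$ because $\beta$ is bounded. In all cases,
\[
\beta^2\le C\sum_{K=0}^{N-1}D_K^2\,1\{K^*\ge K\}+C\,1\{K^*=N\}.
\]
By (\ref{smooth}), $E\beta^2\le C\sum_{K=0}^Ne^{-cK}(1+S_K)^{-2\xi/(2\xi+1)}\le C\Psi_2(c/2)$.
\end{proof}

\subsection*{S4. The final pass}

The one-step recursion below is standard in stochastic approximation (Nemirovski et al., 2009). Li et al.\ (2023) analyze gradient passes from a warm start for tensors.

\begin{lemma}\label{pass}
Given also the records in $\bbG_{\rm t}$, we have $E\|\hat\theta-\theta\|^2\le C(x_m+\beta^2)$.
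\end{lemma}

\begin{proof}
As $\bbK$ is bounded, we may assume $\beta\le\rho$. The point $\theta^\circ=P_{\bbK}\theta$ has the true factors and the projected trends, so $\|\theta^\circ-\theta\|=\beta$. Projections are nonexpansive, so $\|\theta^\circ-\theta^{(0)}\|\le\rho$. Thus both projections in (\ref{sgd}) fix $\theta^\circ$, and all iterates are within $3\rho$ of $\theta$.

\emph{Step 1: curvature.} Let $\Phi(\theta')=(\mu_{\theta'},(\|p_j'^k\|^2)_{j,k})$. By multiplicativity of the norm, its first two derivatives are bounded on bounded sets, uniformly in the dimensions. We claim that, for small $\rho$,
\begin{equation}\label{eb}
\|\theta'-\theta\|\le C\|\Phi(\theta')-\Phi(\theta)\|\qquad\text{if }\|\theta'-\theta\|\le3\rho .
\end{equation}
Normalizing the factors of $\theta'$ without changing $\mu_{\theta'}$ moves it by at most $C\max_{j,k}|\|p_j'^k\|^2-1|$. By Proposition \ref{ident}, the result is within $C\|\mu_{\theta'}-\mu\|$ of a relabeling of $\theta$. That relabeling is within $C\rho$ of $\theta$, whereas by (C4) every nontrivial relabeling is at distance at least $(2/B)^{1/2}$. It is therefore trivial, and (\ref{eb}) follows.

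Let $\|\cdot\|_\nu$ be the norm on the range of $\Phi$ in which the uniform measure is replaced by the law of $(I_\nu,t_{\nu1})$. By (C2) the two norms are equivalent. Up to a constant, $E\ell_\nu(\theta')=\Delta^2/2$, where $\Delta=\|\Phi(\theta')-\Phi(\theta)\|_\nu$. Fix $\theta'\in\bbK$ within $3\rho$ of $\theta$, and put $v=\theta'-\theta^\circ$. Taylor's formula gives
\[
D\Phi(\theta')v=\Phi(\theta')-\Phi(\theta)+O(\|\theta'-\theta\|^2+\beta).
\]
Together with (\ref{eb}), this yields
\begin{equation}\label{drift}
\langle E\nabla\ell_\nu(\theta'),v\rangle\ge(1-C\rho)\Delta^2-C\Delta\beta\ge c_2\|v\|^2-C\beta^2,
\end{equation}
where we may take $c_2\le1$.

\emph{Step 2: second moment.} For $|\varphi|\le C$, consider an average
\[
T_\nu^{-1}\sum_l\{(\mu_{\theta'}-\mu)(I_\nu,t_{\nu l})-\varepsilon_{\nu l}\}\varphi(I_\nu,t_{\nu l}).
\]
By Jensen's inequality and (C3), its second moment is at most $C(\|\mu_{\theta'}-\mu\|^2+1/T_\nu)$. By (\ref{sup}), the gradient of the data term in $h_j'$ has at most $R$ orthonormal coordinates, each such an average. The gradient in $p_j'^k$ has one nonzero entry, equal to $n_k$ times such an average. Its squared norm is $n_k$ times the squared average. The gradient of the penalty has norm at most $C\|\theta'-\theta\|$. Hence
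\begin{equation}\label{var}
E\|\nabla\ell_\nu(\theta')\|^2\le C_2n(\|v\|^2+\beta^2+1/T_\nu),
\end{equation}
where we may take $C_2\ge1$.

\emph{Step 3: recursion.} Choose $\gamma\le c_2/(2C_2)$, and let $a_s=E\|\theta^{(s)}-\theta^\circ\|^2$. Record $\nu_s$ is independent of $\theta^{(s-1)}$. Also $n\eta_s\le\gamma$ and $n\eta_s/L_s\le\gamma x_{s-1}$. Nonexpansiveness, (\ref{drift}) and (\ref{var}) give
\[
a_s\le(1-c_2\eta_s)a_{s-1}+C_3\eta_s\beta^2+\tfrac12c_2\eta_sx_{s-1}.
\]
Since $a_0\le1$ and $\gamma\le c_2/2$, induction yields $a_s\le x_s+(C_3/c_2)\beta^2$.
\end{proof}

The next lemma is where the ordering of the records is used. The passage to a concave majorant is a device from interpolation theory (Bennett and Sharpley, 1988).

\begin{lemma}\label{order}
Let $0<\kappa<1$ and $1\le L_1\le\cdots\le L_m$. Let $x_0=1$ and $x_s=x_{s-1}\{1-\kappa\min(1,L_sx_{s-1})\}$. Then for some $w\ge1$,
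\[
x_m\le\frac ew\exp\Bigl\{-\frac\kappa2\sum_{s=1}^m\min(1,L_s/w)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $z_s=1/x_s$ and $Z=z_m$, so that $1=z_0<z_1<\cdots<z_m$. Let $U$ be the union of the open intervals $(L_s,z_{s-1})$ over those $s$ with $L_s<z_{s-1}$. No interval $(z_{s-1},L_s)$ meets $U$. Indeed, a common point with $(L_{s'},z_{s'-1})$ would give $L_{s'}<L_s$ and $z_{s-1}<z_{s'-1}$, hence both $s'<s$ and $s<s'$.

Define $\phi(z)=z$ on $[0,1]$, and
\[
\phi(z)=\exp\Bigl\{\int_1^z1_U(v)\,\frac{dv}v\Bigr\}\qquad(z\ge1).
\]
Then $\phi$ is nondecreasing, $\phi(z)/z$ is nonincreasing, and $\phi$ is constant on $[Z,\infty)$. By the preceding paragraph,
\[
\phi(L_s)=\phi(z_{s-1})\min(1,L_s/z_{s-1})\le\kappa^{-1}\phi(z_{s-1})\log(z_s/z_{s-1}).
\]
Summing over $s$ gives
\begin{equation}\label{potential}
\sum_s\phi(L_s)\le\kappa^{-1}\int_1^Z\phi(z)\,\frac{dz}z .
\end{equation}

Let $\bar\phi$ be the least concave majorant of $\phi$. For each $v>0$ we have $\phi(z)\le\phi(v)(1+z/v)$ for all $z$, so $\phi\le\bar\phi\le2\phi$. Also $\phi(z)\le\min\{z,\phi(Z)\}$, so $\bar\phi(z)=z$ on $[0,1]$ and $\bar\phi$ is constant on $[Z,\infty)$. Consequently
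\[
\bar\phi(z)=\int_{[1,Z]}\min(1,z/w)\,\pi(dw),
\]
where $\pi(dw)=-w\bar\phi''(dw)$ is a finite, positive, nonzero measure. Insert this in (\ref{potential}), and use $\int_1^Z\min(1,z/w)\,dz/z\le1+\log(Z/w)$. We obtain
\[
\int\sum_s\min(1,L_s/w)\,\pi(dw)\le\frac2\kappa\int\{1+\log(Z/w)\}\,\pi(dw).
\]
The corresponding inequality between the integrands holds for some $w$. Rearranging it proves the lemma.
\end{proof}

\subsection*{S5. Proofs of Theorems \ref{upper} and \ref{fast}}

The estimator $\hat\theta$ is always bounded, and $\|\hat\mu-\mu\|\le C\|\hat\theta-\theta\|$ for every relabeling. If $N<C_0n$, the term $K=N$ gives $\Psi_1(c)\ge e^{-cC_0}$, and there is nothing to prove.

Otherwise, the failure event in Lemma \ref{pilot} contributes at most $Ce^{-cN}$ or $C/S$ to the risk. Both are at most $C\Psi_1(c)$, by the terms $K=N$ and $K=0$. Outside this event, Lemmas \ref{trend} and \ref{pass} bound the risk by $Cx_m+C\Psi_2(c)$. With known trends $\beta=0$, and the second term is absent.

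Apply Lemma \ref{order} with $\kappa=\gamma^2/n$. For the resulting $w$, let $K$ be the number of records with $T_\nu>w$. Since the lengths are sorted,
\[
\sum_{\nu\in\bbG_{\rm f}}\min(1,T_\nu/w)\ge\frac13\sum_{\nu=1}^N\min(1,T_\nu/w)-1=\frac{K+S_K/w}3-1 .
\]
As $w\ge1$, it follows that
\[
x_m\le Ce^{-cK/n}\,w^{-1}e^{-cS_K/(nw)}\le Ce^{-cK/n}\frac n{n+S_K}\le C\Psi_1(c).
\]

For the running time, the fast pilot solves a constant number of linear systems modulo two and linear programs. The constraint matrices have entries in $\{0,\pm1\}$, and such programs can be solved in a number of operations polynomial in their dimensions (Tardos, 1986). The trend step consists of $N$ piecewise polynomial regressions, and the final pass has at most $N$ explicit updates. Finally, $n\le N\le S$. \qed

\subsection*{S6. Proof of Theorem \ref{lower}}

In each mode choose $r$ disjoint blocks of $\lfloor n_k/R\rfloor$ subjects. Let $p_1^k,\dots,p_r^k$ be their normalized indicators. Let $p_R^k\equiv1$, which is compatible with any subgroup labels. Each block has relative size between $1/(2R)$ and $1/R$, and the blocks miss a fraction at least $1/R$ of the subjects. So the factors are bounded and have well-conditioned Gram matrices. Let $h_1,\dots,h_R$ be the first $R$ orthonormal polynomials. This parameter $\theta$ satisfies (C1) and (C4), and $u_1$ vanishes on at least half of the cells.

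Fix $K$. We use families $\mu_\omega=\mu+\sum_a\omega_a\psi_a$, with $\omega_a=\pm1$, in which the $\psi_a$ have disjoint supports and $\|\psi_a\|^2\le1/\{4(1+S_K)\}$. Suppose that for each $a$, with probability at least $q$, we have $\psi_a(I_\nu,\cdot)\equiv0$ for all $\nu\le K$.

Compare two sign vectors that differ only at $a$. Their laws for the first $K$ records have affinity $\int\min(dP,dP')\ge q$. For the other records, the Kullback--Leibler divergence is $2S_K\|\psi_a\|^2\le1/2$, so the affinity is at least $1/2$ by Pinsker's inequality. The affinity of product laws is at least the product of the affinities. Under the uniform prior, any guess of $\omega_a$ is therefore wrong with probability at least $q/4$. Apply this to the sign of $\langle\hat\mu-\mu,\psi_a\rangle$, as in Assouad's lemma (Tsybakov, 2009), to get
\begin{equation}\label{assouad}
\max_\omega E_\omega\|\hat\mu-\mu_\omega\|^2\ge\frac q4\sum_a\|\psi_a\|^2 .
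\end{equation}

\emph{Factors.} Take a mode $k$ with $n_k=n$. Replace $p_1^k$ by $p_1^k+\delta\omega$, where $\omega\in\{\pm1\}^n$ and $\delta^2=cn/(n+S_K)$ with $c$ small. After moving the norm of this vector into $h_1$, conditions (C1) and (C4) hold for large $B$, and the trends are unchanged up to scale. Here $\|\psi_a\|^2=\delta^2/n$ and $q=(1-1/n)^K\ge e^{-2K/n}$. Maximizing (\ref{assouad}) over $K$ gives $c\Psi_1(2)$.

\emph{Trends.} Let $M=\lceil(1+S_K)^{1/(2\xi+1)}\rceil$, and let $\chi$ be a fixed nonzero smooth function supported in $(0,1)$. Take
\[
\psi_a(i,t)=cM^{-\xi}\chi(Mt-a+1)u_1(i),\qquad a=1,\dots,M .
\]
For small $c$ these perturbations of $h_1$ preserve (C1) and (C4), and they satisfy the required bound on $\|\psi_a\|^2$. Here $\sum_a\|\psi_a\|^2\asymp M^{-2\xi}$ and $q=2^{-K}$. Maximizing (\ref{assouad}) over $K$ gives $c\Psi_2(2)$. \qed

\subsection*{S7. Proof of Corollary \ref{fit}}

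For $K\le S/(2T_1)$ we have $S_K\ge S/2$. For larger $K$ we have $e^{-cK/n}\le1/S$ if $C_0$ is large; the exponent $c$ obtained in S5 does not decrease as $C_0$ grows. Hence, after a relabeling,
\[
\|\hat\theta-\theta\|^2=O_p(n/S+S^{-2\xi/(2\xi+1)}).
\]
The proof of Lemma \ref{trend} also gives $\hat K\le K^*\le S/(2T_1)$ with probability tending to one. On this event $M=M_{\hat K}\asymp S^{1/(2\xi+1)}$.

The number of observations involving a given subject of mode $k$ is a sum of independent variables in $[0,T_1]$, with mean at most $BS/n_k$. By Chernoff's bound it exceeds $2BS/n_k$ with probability at most $\exp\{-cS/(nT_1)\}\le S^{-2}$. So with probability tending to one this happens for no subject. Likewise, with probability tending to one, for every $M'\le2S^{1/(2\xi+1)}$ each bin at resolution $M'$ contains at most $2BS/M'$ observation times.

All factors and trends are bounded, so
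\[
|\hat\mu-\mu|(i,t)\le C\sum_j\Bigl\{\sum_k|\hat p_j^k-p_j^k|(i_k)+|\hat h_j-h_j|(t)\Bigr\}.
\]
Each $\hat h_j$ is a polynomial on every bin, and $h_j$ is uniformly within $CM^{-\xi}$ of such a function. A polynomial $v$ of bounded degree on a bin satisfies $\sup v^2\le CM\int v^2$. Summing over the observations gives
\[
N\mathcal E_N(\hat\mu)\le CS(\|\hat\theta-\theta\|^2+M^{-2\xi}).
\]
With known trends, use (\ref{sup}) for $\hat h_j-h_j\in\bbH$ instead, together with $\|\hat\theta-\theta\|^2=O_p(n/S)$. \qed

\subsection*{S8. Proof of Proposition \ref{global}}

Multiplying by $\boldsymbol\Sigma^{-1/2}$ changes only constants, so let $\boldsymbol\Sigma$ be the identity. Let $\mathbb X$ be the set of normalized nonzero vectors $\mathbf m(\vartheta)-\mathbf m(\vartheta_0)$, and put $W=\sup_{x\in\mathbb X}|x^\top\varepsilon|$. For $\Delta=\mathbf m(\hat\vartheta)-\mathbf m(\vartheta_0)$, the inequality $L(\hat\vartheta)\le L(\vartheta_0)$ gives
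\[
|\Delta|^2\le2\{W+|\mathbf m(\vartheta_0)-\boldsymbol\mu|\}|\Delta|+\lambda J(\vartheta_0).
\]
It therefore suffices to prove $EW^2\le CD$. We use the random extraction argument of Dudley (1978); see Zhang and Kileel (2023) for related covering bounds.

Take $P$ points of $\mathbb X$ at mutual distances at least $\delta\in(0,1]$. A standard Gaussian linear form has opposite signs on a given pair with probability at least $\delta/\pi$. By a union bound, some $q=\lceil2\pi\delta^{-1}\log P\rceil+D$ linear forms give the points distinct strict sign patterns. Warren (1968) proved that $q\ge D$ polynomials of degree at most $d+1$ in $D$ variables have at most $\{4e(d+1)q/D\}^D$ strict sign patterns. Thus $x=D^{-1}\log P$ satisfies $e^x\le C(1+x)/\delta$, which gives $\log P\le2D\log(C/\delta)$.

The entropy integral of $\mathbb X$ is therefore at most $CD^{1/2}$. Dudley's inequality in its tail form (Vershynin, 2018, Theorem 8.1.6) gives $W\le C(D^{1/2}+v)$ with probability at least $1-Ce^{-v^2}$, for all $v>0$. Integrating proves $EW^2\le CD$. \qed

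\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{Conference on Learning Theory}.

Bennett, C. and Sharpley, R. (1988). \emph{Interpolation of Operators}. Academic Press.

Bhaskara, A., Charikar, M. and Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. \emph{Conference on Learning Theory}.

Bi, X., Qu, A. and Shen, X. (2018). Multilayer tensor factorization with applications to recommender systems. \emph{Annals of Statistics}, 46.

Cai, C., Li, G., Poor, H. V. and Chen, Y. (2022). Nonconvex low-rank tensor completion from noisy data. \emph{Operations Research}, 70.

Chen, Z., Yang, Y. and Yao, F. (2024). Dynamic matrix recovery. \emph{Journal of the American Statistical Association}, 119.

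Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Annals of Probability}, 6.

Ghadermarzy, N., Plan, Y. and Yilmaz, \"O. (2019). Near-optimal sample complexity for convex tensor completion. \emph{Information and Inference}, 8.

Gillis, N. and Shitov, Y. (2019). Low-rank matrix approximation in the infinity norm. \emph{Linear Algebra and its Applications}, 581.

Gomez-Leos, A. and L\'opez, O. (2024). Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.

Han, R., Shi, P. and Zhang, A. R. (2024). Guaranteed functional tensor singular value decomposition. \emph{Journal of the American Statistical Association}, 119.

Huang, Z., Chen, Z., Yao, F. and Yang, Y. (2026). Tensor recovery with heterogeneous mode structures. arXiv:2611.30435.

Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. \emph{SIAM Journal on Matrix Analysis and Applications}, 14.

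Li, J., Cai, J.-F., Chen, Y. and Xia, D. (2023). Online tensor learning: Computational and statistical trade-offs, adaptivity and optimal regret. arXiv:2306.03372.

Luo, H., Ma, A., Stephan, L. and Zhu, Y. (2026). Wedge sampling: Efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19.

Sidiropoulos, N. D. and Bro, R. (2000). On the uniqueness of multilinear decomposition of $N$-way arrays. \emph{Journal of Chemometrics}, 14.

Singh, M., Shapiro, A. and Zhang, R. (2020). Rank one tensor completion problem. arXiv:2009.10533.

Stephan, L. and Zhu, Y. (2024). A non-backtracking method for long matrix and tensor completion. \emph{Conference on Learning Theory}.

Tardos, \'E. (1986). A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Operations Research}, 34.

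Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133.

Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. \emph{Annals of Statistics}, 49.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Annals of Statistics}, 44.

Zhang, Y., Bi, X., Tang, N. and Qu, A. (2020). Dynamic tensor recommender systems. arXiv:2003.05568.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.

\endgroup
\end{document}
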